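# One stochastic hidden layer suffices for information bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Information bottleneck (IB) judges a representation $T$ of an input $X$ by two numbers, the retained information $I(X;T)$ and the information $I(Y;T)$ about an output $Y$. A prominent proposal holds that deep networks approach the optimal trade-off, the *IB curve*, one layer at a time. We show that a single hidden layer, which reads $X$ together with some noise inputs, can already approach the entire curve. We prove three results: (1) for every non-affine activation and every bounded input, one layer approximates every achievable pair $\langle I(X;T),I(Y;T)\rangle$; (2) one layer of polynomial size is nearly equivalent, as a channel, to any given noisy network of fixed depth; and (3) universality fails for affine activations, and for monotone activations without noise inputs. We illustrate these results on a deterministic classification problem. There, one layer of polynomial size is nearly IB-optimal although, under a standard cryptographic assumption, no polynomial-size circuit predicts the label better than chance.

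## 1 Introduction

The *information bottleneck* (IB) method (Tishby et al., 1999) looks for a summary $T$ of a random variable $X$ that remains informative about a second variable $Y$. A bottleneck variable is any $T$ that satisfies the Markov condition $Y-X-T$. The best available trade-off is the *IB curve*,
$$F(r):=\sup\{I(Y;T): I(X;T)\le r\}.$$

Much of the interest in IB comes from deep learning, where $T$ is the activity of a hidden layer. Tishby & Zaslavsky (2015) and Shwartz-Ziv & Tishby (2017) proposed that successive layers discard irrelevant information, and that this helps to explain the benefit of depth. Saxe et al. (2018) found that the compression observed during training depends on the activation function.

Kolchinsky, Tracey & Van Kuyk (2019) examined the case $Y=f(X)$. They showed that $F(r)=\min\{r,H(Y)\}$, and that the increasing part of this curve is attained by the trivial variables
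$$T_\alpha=B_\alpha\cdot f(X),\qquad B_\alpha\sim\text{Bernoulli}(\alpha).$$
These variables require an encoder that evaluates $f$, and they were outside the model class used in that paper's experiments. The layered picture therefore has a natural defense. Reaching the IB curve might take a great deal of computation, so that a layer close to the curve certifies the work of the layers below it.

In this paper we ask how much of a network is needed to reach the curve. We prove three results:

1. One hidden layer with noise inputs approximates every achievable point of the information plane. This holds for every bounded $X$, every $Y$, and every non-affine activation.
2. The layer can be small. Any noisy network of fixed depth can be replaced by one layer of polynomial size, with any non-affine activation, that carries nearly the same information.
3. Both the nonlinearity and the noise are needed. For ReLU units without output noise, the kind of noise also matters: universality holds when coin flips are available, and fails with Gaussian noise alone.

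Universal approximation theorems for functions (Cybenko, 1989; Leshno et al., 1993) and for Markov kernels (Merkh & Montúfar, 2019) concern the output of a further layer, which reads the hidden one. They let the hidden layer keep all of the input. In IB, everything that the hidden neurons jointly reveal is counted, and no later layer can remove it. Our condition on the activation also differs from the classical one, since non-affine polynomials are allowed. Amjad & Geiger (2020) observed that IB does not favor simple decoders. We show that it does not require a deep encoder either.

Our proof starts from the observation that a solution at the corner $\langle H(Y),H(Y)\rangle$ is what cryptographers call a *randomized encoding* of $f$ (Ishai & Kushilevitz, 2000; 2002). The closest earlier result is the encoding of Applebaum et al. (2006), in which each output depends on four bits. Evaluating those outputs with neurons in the usual way takes an earlier nonlinear layer, which retains the input. The additive encodings of Bitansky et al. (2025) likewise allow hidden nonlinear preprocessing. Our contribution is to do without such preprocessing, for an arbitrary activation and for real inputs.

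Note that our results concern what a layer can represent. We make no claim about what training finds, and our polynomial bounds have large exponents.

In the next section we define the model. Section 3 states the encoding theorem on which the positive results rest. Sections 4–6 give the three results, and Section 7 gives the example. The two longer proofs are in the appendices.

## 2 Stochastic layers and IB

An *activation* is a Borel function $\sigma:\mathbb R\to\mathbb R$ that is bounded on bounded sets. It is *non-affine* if it does not agree almost everywhere with an affine function. Examples are ReLU, leaky ReLU, tanh, the step function and the square.

A *$\sigma$-layer* is a channel
$$T=c\odot\sigma(Wx+V\xi+b)+Z. \tag{1}$$
Here $\sigma$ acts coordinatewise, $c$ is a vector of gains, and $Z$ is standard Gaussian. The *noise inputs* $\xi$ are independent, and each is either a fair coin in $\{0,1\}$ or uniform on $[0,1]$. All noise is independent of $(X,Y)$. The *size* of the layer is the maximum of its width, its number of noise inputs, and the absolute values of its parameters. The bottleneck variable is the entire vector $T$.

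Information is measured in nats, and distances between laws are in total variation (TV). We say that $T$ *$\epsilon$-matches* $S$ if
$$|I(X;T)-I(X;S)|\le\epsilon\quad\text{and}\quad|I(Y;T)-I(Y;S)|\le\epsilon.$$
Two channels are *$\epsilon$-equivalent* if each can be post-processed, without access to $x$, to within $\epsilon$ of the other for every $x$. When $Y=f(X)$, we measure distance from the corner by
$$\Delta(T):=I(X;T|Y)+H(Y|T)=I(X;T)-2I(Y;T)+H(Y).$$

For $\epsilon\le1/2$, put $\delta(\epsilon,L):=\mathcal H(\epsilon)+\epsilon L\ln2$, where $\mathcal H$ is binary entropy. We use Fano's inequality and the following companion to it. Suppose that $A$ takes at most $2^L$ values, that $I(A;T'|Q)=0$, and that $\Pr(T\ne T')\le\epsilon$. Writing $E$ for the indicator of $T\neq T'$, we have
$$I(A;T|Q)\le I(A;E|T',Q)+I(A;T|E,T',Q)\le\delta(\epsilon,L). \tag{2}$$

## 3 The information in one hidden layer

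We first describe the computations that a layer will imitate. A *branching program* is a directed acyclic graph with a start node. Each internal node reads one input bit to choose an outgoing edge, and each sink is labeled 0 or 1. Every Boolean function has one, and bounded fan-in circuits of logarithmic depth have ones of polynomial size.

A *sampler* acts on $x\in[0,1]^n$. It draws independent uniform thresholds $\phi_j\in[0,1]$ and coins $\omega$, and computes
$$A_j=\mathbf 1[\phi_j<x_{i(j)}],\qquad G=g(A,\omega),$$
for fixed indices $i(j)$. It has size at most $L$ if $g$ has at most $L$ input bits and $L$ output bits, and each output bit has a branching program with at most $L$ nodes. For binary $x$, the $A_j$ are almost surely copies of input bits.

**Theorem 1.** *Let $\sigma$ be non-affine. There is a constant $C_\sigma$ with the following property. For every sampler of size $L\ge2$ and every $\epsilon\in(0,1/2]$, there is a $\sigma$-layer $T$ of size at most $(L/\epsilon)^{C_\sigma}$, defined jointly with $(\phi,A,G)$, such that:*

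1. *a fixed decoder recovers $G$ from $T$ with probability at least $1-\epsilon$, for every $x$;*
2. *for a fixed Markov kernel $K$ and every $x$, the law of $(\phi,A,G,T)$ is within $\epsilon$ of that of $(\phi,A,G,T')$, where $T'\sim K(\cdot|\phi,G)$;*
3. *the law of $(G,T)$ given $(\phi,A)$ does not depend on $x$.*

*For ReLU, the same holds with $Z$ omitted from (1).*

The proof is in Appendix A. To see the idea, take three bits and a large random integer $R$ whose lowest binary digit is $\rho$. The number $U=x_1+x_2+x_3+R$ is almost independent of the bits, so the layer can afford to reveal it. Yet $x_1\oplus x_2\oplus x_3$ equals $\rho$ or $1-\rho$, according to the parity of $U$. A nonlinear function of the input has become an affine function of a hidden coin, selected by a harmless number. Neurons can make this selection because their slope depends on their operating point. We show that any difference in slope can be amplified until one value is revealed and the other is hidden.

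We now translate Theorem 1 to the information plane. Let $S$ be a channel from $\mathcal X\subseteq[0,1]^n$ to $\{0,1\}^k$. A sampler has *error $\eta$ for $S$* if, for all $x\in\mathcal X$,
$$\mathbb E_A\,\mathrm{TV}\big(\mathrm{law}(G|A),\mathrm{law}(S|x)\big)\le\eta.$$

**Corollary 1.** *If the sampler has error $\eta\le1/2$ for $S$, then $T$ is $(\epsilon+\eta)$-equivalent to $S$. For every $(X,Y)$ with $X\in\mathcal X$, it matches $S$ within $\delta(\epsilon,L)+\delta(\eta,k)$.*

*Proof.* The decoder takes $T$ to within $\epsilon+\eta$ of $S$. In the other direction, draw fresh thresholds and apply $K$ to $(\phi,S)$.

Let $X'$ be either $X$ or $Y$. Property 1 and Fano's inequality give $I(X';T)\ge I(X';G)-\delta(\epsilon,L)$. Since $\phi$ is independent of $(X,Y)$,
$$I(X';T)\le I(X';G|\phi)+I(X';T|\phi,G).$$
By property 3 the last term is at most $I(A;T|\phi,G)$. By property 2 and (2), this is at most $\delta(\epsilon,L)$.

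Finally, couple $S$ with $G$ so that $\Pr(S\ne G)\le\eta$ and $(X,Y,S)$ is independent of $\phi$. Both $H(S|G)$ and $H(G|S)$ are at most $\delta(\eta,k)$. Hence $I(X';G)$ and $I(X';G|\phi)$ are both within $\delta(\eta,k)$ of $I(X';S)$. ∎

## 4 Result 1: One layer reaches every point of the IB curve

**Theorem 2.** *Let $\sigma$ be non-affine, let $X$ be a bounded random vector in $\mathbb R^n$, and let $Y$ be arbitrary. For every bottleneck variable $S$ with $I(X;S)<\infty$ and every $\epsilon>0$, some $\sigma$-layer $\epsilon$-matches $S$. In particular, for every $r\ge0$,*
$$F(r)=\sup\{I(Y;T): T\text{ is a }\sigma\text{-layer},\ I(X;T)\le r\}.$$

*Proof.* Rescale $X$ into $[0,1]^n$. Mutual information is the supremum over finite quantizations (Gray, 2011), so we may assume that $S\in\{0,1\}^k$.

The map $x\mapsto p(\cdot|x)$ can be approximated in $L^1(P_X)$ by continuous maps, and these can be projected onto the simplex. By coupling and Fano's inequality, this changes both coordinates arbitrarily little. We may therefore assume that the map is continuous.

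Use many threshold bits for each coordinate of $x$, and let $\hat x$ be the vector of their averages. Let $g$ use its coins to draw from a dyadic approximation of $p(\cdot|\hat x)$. By Chebyshev's inequality and uniform continuity, the error $\eta$ can be made arbitrarily small while $k$ stays fixed. Now apply Corollary 1, taking the accuracy in Theorem 1 small relative to the size of this sampler.

For the last claim, the case $r=0$ is trivial. If $r>0$, first erase a feasible $S$ with small probability, so that its rate is strictly below $r$. ∎

Theorem 2 covers noisy labels and regression as well as deterministic classification. Section 6 shows that it fails for affine $\sigma$. Thus a continuous activation is universal for IB if and only if it is not affine.

## 5 Result 2: Fixed depth can be removed at polynomial cost

Consider a feedforward network $a(x,\xi)$ on $[0,1]^n$. Its noise inputs are independent coins, uniforms or standard Gaussians, and may enter at any layer. We say that it has size at most $L$ if it has at most $L$ units, counting all inputs, and if its weights, its biases, and the Lipschitz constants and values at zero of its activations are at most $L$ in absolute value.

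**Theorem 3.** *Let $\sigma$ be non-affine, $L\ge2$ and $\epsilon\in(0,1/2]$. There is a constant $C$, depending only on $\sigma$, such that the following hold for every input distribution.*

*(a) Let $Y=f(X)$, where $f$ has at most $L$ input bits and $L$ output bits, each output having a branching program with at most $L$ nodes. Then every $T_\alpha$ is $\epsilon$-matched by a $\sigma$-layer of size at most $(L/\epsilon)^C$.*

*(b) Let $S=a(X,\xi)+Z$, where $a$ has depth $d$ and size at most $L$, and $Z$ is standard Gaussian. Then some $\sigma$-layer of size at most $(L/\epsilon)^{Cd^2}$ is $\epsilon$-equivalent to $S$ and $\epsilon$-matches it for every $Y$.*

*Proof.* For (a), sample $B_\alpha$ with error $(\epsilon/L)^{10}$ by comparing $O(\log(L/\epsilon))$ coins with the binary digits of $\alpha$. If the result is 1, run the programs for $f$, and otherwise output 0. Apply Corollary 1. Part (b) is proved in Appendix B. ∎

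Part (b) includes the encoders $a(X)+Z$ used by Kolchinsky et al. (2019). It also shows that, up to a polynomial change in size, no Lipschitz activation compresses better than any other non-affine activation.

## 6 Result 3: The nonlinearity and the noise are both needed

A law $\mu$ is *log-concave* if $\mu(tA+(1-t)B)\ge\mu(A)^t\mu(B)^{1-t}$ for all compact $A,B$ and $t\in(0,1)$. Gaussian vectors with any covariance are log-concave, as are vectors of independent uniforms (Prékopa, 1973).

**Theorem 4.** *Let $X$ be uniform on $\{0,1\}^3$ and let $Y=X_1X_2\oplus X_3$. A layer of any size has $\Delta(T)>1/150$ in each of these cases:*

*(a) $\sigma$ is affine;*

*(b) $\sigma$ is monotone and there are no noise inputs;*

*(c) $\sigma$ is monotone, $Z$ is omitted, and $\xi$ has any log-concave law.*

*Proof.* Let $P_x$ and $Q_y$ be the laws of $T$ given $X=x$ and given $Y=y$. Write $D(x,x')=\mathrm{TV}(P_x,P_{x'})$. Each divergence $D_{\rm KL}(P_x\|Q_{f(x)})$ is at most $8\Delta$, so Pinsker's inequality gives $\mathrm{TV}(P_x,Q_{f(x)})\le2\sqrt\Delta$. The Bayes error is at most $H(Y|T)$, so $\mathrm{TV}(Q_0,Q_1)\ge1-2\Delta$.

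Therefore $D\le4\sqrt\Delta$ within a class, and $D\ge1-2\Delta-4\sqrt\Delta$ across classes. In each case we bound one distance across classes by the sum of at most two distances within classes. This gives $12\sqrt\Delta+2\Delta\ge1$, and hence the claim.

In case (a), $T$ is a linear function of $x$ plus independent noise. Thus $D(010,110)=D(000,100)$.

In the other cases we use the face $x_1=1$, whose two diagonals lie in different classes. We show that
$$D(100,110)\le D(100,111)+D(110,101). \tag{3}$$

In case (b), the mean of each neuron takes its extreme values on this face at the two ends of one diagonal. The distance between mean vectors along a side is therefore at most the sum of the distances along the diagonals. The TV distance between unit Gaussians is an increasing concave function of the distance between their means, and vanishes at zero. This proves (3).

In case (c), the set $\{(x,\xi):T\in B\}$ is convex for every box $B$. Let $x,x'$ be the ends of a diagonal and let $m$ be the center of the face. Log-concavity gives $P_m(B)\ge\min\{P_x(B),P_{x'}(B)\}$, so
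$$(P_x(B)-P_m(B))_+\le(P_x(B)-P_{x'}(B))_+.$$
Summing over finer and finer partitions into boxes gives $D(x,m)\le D(x,x')$. The triangle inequality through $m$ proves (3). ∎

For ReLU without output noise, Theorem 2 still holds, by the last sentence of Theorem 1. Case (c) shows that its coins cannot be replaced by Gaussian noise.

## 7 A cryptographic example: compression without prediction

Some functions that are believed to be hard have efficient randomized encodings (see Agrawal et al., 2015). Theorem 1 lets us place such an encoding in one layer.

For each $n$, fix an $n$-bit prime $p$ and an element $h$ of prime order $q=2^{\Omega(n)}$ modulo $p$. We make the nonuniform *decisional Diffie–Hellman assumption* for this family: polynomial-size circuits have negligible advantage in distinguishing $(h^a,h^b,h^{ab})$ from $(h^a,h^b,h^c)$, for uniform $a,b,c\in\mathbb Z_q$.

Let $Y$ be a fair bit and let $a,b$ be uniform. Put $c=ab$ if $Y=1$, and otherwise choose $c\neq ab$ uniformly. Let $(h_1,h_2,h_3)=(h^a,h^b,h^c)$. The input $X$ lists the elements $h_j^{2^i}$ in binary, for $j\le3$ and $0\le i<4n$. Then $Y$ is a deterministic function of $X$.

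**Corollary 2.** *For every non-affine $\sigma$ and all large $n$, a $\sigma$-layer of size polynomial in $n$ has $\Delta\le1/n$ on this problem. Under the assumption above, no polynomial-size circuit predicts $Y$ from $X$ with non-negligible advantage. Moreover, if $a(\cdot)$ is computed by polynomial-size circuits of any depth, then $\Delta(a(X)+Z)>1/25$ for all large $n$.*

*Proof.* We use the rerandomization of Naor & Reingold (2004). For uniform $u,v,w\in\mathbb Z_q$, put
$$S=\big(h_1^uh^v,\ h_2h^w,\ h_3^uh_1^{uw}h_2^vh^{vw}\big).$$
Its exponents are $a'=ua+v$, $b'=b+w$ and $a'b'+u(c-ab)$. Given $X$, it is therefore a uniform Diffie–Hellman triple if $Y=1$, and a uniform triple if $Y=0$. Hence $\Delta(S)\le\mathcal H(1/q)$.

Drawing $u,v,w$ as $2n$-bit integers introduces an exponentially small error. Each coordinate of $S$ is then a product modulo $p$ of constants and entries of $X$, selected by the bits of $u,v,w,uw,vw$. Iterated multiplication and division have circuits of logarithmic depth (Beame et al., 1986). Corollary 1 gives the first claim. The second holds because $X$ is efficiently computable from $(h_1,h_2,h_3)$.

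Now let $T=a(X)+Z$, with $P_x$ and $Q_y$ as in Section 6. Each class contains a point $x_y$ with $\mathrm{TV}(P_{x_y},Q_y)\le\sqrt\Delta$. The hyperplane bisecting $a(x_0)$ and $a(x_1)$ is the optimal test between $P_{x_0}$ and $P_{x_1}$, so it separates them with error at most $\Delta+\sqrt\Delta$. It therefore predicts $Y$ from $T$ with error at most $\Delta+2\sqrt\Delta$. If $\Delta\le1/25$, fixing the best value of the noise gives a polynomial-size circuit with error at most $0.44$, a contradiction. ∎

A ReLU layer can be simulated efficiently, so no efficient decoder can use this nearly optimal representation.

## 8 Conclusion

We showed that one stochastic hidden layer with any non-affine activation approximates the whole IB curve, and that it matches any noisy network of fixed depth at polynomial cost. The position of a stochastic layer in the information plane therefore does not certify that the input has been processed in stages. Under a standard assumption, it does not even certify that the label can be predicted efficiently.

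These results do not make depth useless. Depth may make a representation easier to learn or to decode, and the two IB coordinates measure neither property. We leave open whether polynomial size suffices for networks of unbounded depth, and whether Theorem 4(c) remains true when output noise is present.

## References

- S. Agrawal, Y. Ishai, D. Khurana, A. Paskin-Cherniavsky. Statistical randomized encodings: a complexity theoretic view. *ICALP*, 2015.
- R. A. Amjad, B. C. Geiger. Learning representations for neural network-based classification using the information bottleneck principle. *IEEE TPAMI*, 2020.
- B. Applebaum, Y. Ishai, E. Kushilevitz. Cryptography in NC⁰. *SIAM J. Comput.*, 2006.
- B. Applebaum, Y. Ishai, E. Kushilevitz. How to garble arithmetic circuits. *FOCS*, 2011.
- P. Beame, S. Cook, H. J. Hoover. Log depth circuits for division and related problems. *SIAM J. Comput.*, 1986.
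- N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 1989.
- R. M. Gray. *Entropy and Information Theory*, 2nd ed. Springer, 2011.
- Y. Ishai, E. Kushilevitz. Randomizing polynomials: a new representation with applications to round-efficient secure computation. *FOCS*, 2000.
- Y. Ishai, E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. *ICALP*, 2002.
- A. Kolchinsky, B. D. Tracey, S. Van Kuyk. Caveats for information bottleneck in deterministic scenarios. *ICLR*, 2019. arXiv:1808.07593.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
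- C. Ling, L. Luzzi, J.-C. Belfiore, D. Stehlé. Semantically secure lattice codes for the Gaussian wiretap channel. *IEEE Trans. Inf. Theory*, 2014.
- T. Merkh, G. Montúfar. Stochastic feedforward neural networks: universal approximation. arXiv preprint, 2019.
- M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 2004.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- D. Rotaru, T. Wood. MArBled circuits: mixing arithmetic and Boolean circuits with active security. *INDOCRYPT*, 2019.
- A. Saxe et al. On the information bottleneck theory of deep learning. *ICLR*, 2018.
- R. Shwartz-Ziv, N. Tishby. Opening the black box of deep neural networks via information. arXiv:1703.00810, 2017.
- N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. *Allerton*, 1999.
- N. Tishby, N. Zaslavsky. Deep learning and the information bottleneck principle. *ITW*, 2015.
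- A. D. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 1975.

## Appendix A: Proof of Theorem 1

In this appendix, implied constants and degrees of polynomials depend only on $\sigma$. A *block* is a $\sigma$-layer with its own private noise. If we substitute affine functions of $(x,\xi)$ for the inputs of several blocks and place them side by side, the result is still one layer. This is the only way in which blocks will be combined. An output is *$\epsilon$-simulable from $Q$* if its law is within $\epsilon$ of a fixed kernel applied to $Q$.

We use two standard devices.

*Padding* (cf. Applebaum et al., 2011). A *pad* $R$ is uniform on $\{0,\dots,M-1\}$, where $M$ is a power of two, so it is a linear function of coins. For an integer $k$, the law of $R+k$ is within $|k|/M$ of that of $R$. Thus, for a real variable $\zeta$ independent of $R$,
$$\mathrm{TV}\big(\zeta+8R,\ (\zeta\bmod8)+8R\big)\le\frac{\mathbb E|\zeta|+8}{8M}. \tag{A1}$$

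*Sharing.* To split an integer $s$ into $m$ shares, draw $m-1$ independent uniform elements of $\{0,\dots,7\}$, and let the last share be $s$ minus their sum. The shares are affine in $s$ and fresh coins. Modulo 8 they are uniform subject to their sum, and any $m-1$ of them have a law that does not depend on $s$.

### A.1 Smoothing the activation

Let $\zeta$ be a sum of three independent uniforms, and put $\bar\sigma(v)=\mathbb E\,\sigma(v+t\zeta)$. This function is $C^2$, and it tends to $\sigma$ in $L^1_{\rm loc}$ as $t\to0$. Fix $t>0$ for which it is not affine. Since $\bar\sigma'$ is continuous and non-constant, there are $v_0,v_1$ with $|\bar\sigma'(v_0)|<|\bar\sigma'(v_1)|$.

Put $\psi(u)=\bar\sigma(v_0+(v_1-v_0)u)$. Choose $0<a_0<a_1$ and $\kappa\in(0,1/4]$ such that
$$|\psi'(u)|\le a_0\ \text{ for }|u|\le\kappa,\qquad|\psi'(u)|\ge a_1\ \text{ for }|u-1|\le\kappa.$$

**Lemma 1 (probe).** *For every $c>0$ and $\epsilon\in(0,1/2]$, there is a block with input $u$ and size $\mathrm{poly}((1+c)/\epsilon)$ that is $\epsilon$-equivalent on $[-1,2]$ to the scalar channel $c\psi(u)+Z$.*

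*Proof.* Take $N$ neurons
$$\frac c{\sqrt N}\,\sigma\big(v_0+(v_1-v_0)u+t\zeta_i\big)+Z_i$$
with independent copies $\zeta_i$ of $\zeta$. Each equals $c\psi(u)/\sqrt N+E_i+Z_i$, where $E_i$ is centered and $|E_i|\le\beta=O(c/\sqrt N)$. If $E_i'$ is an independent copy of $E_i$, then
$$1+\chi^2(E_i+Z_i\,\|\,Z_i)=\mathbb E\,e^{E_iE_i'}\le e^{\beta^4/2}$$
by Hoeffding's lemma. Removing all the $E_i$ thus costs at most $N\beta^4/2$ in KL divergence, and $O(c^2/\sqrt N)$ in TV. Once they are removed, $N^{-1/2}$ times the sum of the outputs is a sufficient statistic, with the law of $c\psi(u)+Z$. ∎

When $|u-1|\le\kappa$, we can project $c\psi(u)+Z$ onto the range of $c\psi$ over that interval and invert. This gives an estimate $\hat u$ in the same interval with
$$|\hat u-u|\le|Z|/(a_1c). \tag{A2}$$

### A.2 Turning a difference in slope into a gate

The next lemma treats the two slopes as the two receivers of a wiretap channel (Wyner, 1975). It uses the flatness of a Gaussian modulo a lattice, as in Ling et al. (2014).

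**Lemma 2 (gate).** *For $D\ge1$ and $\epsilon\in(0,1/2]$, there is a block with inputs $(u,s)$ and size $\mathrm{poly}(D/\epsilon)$ such that, for all integers $|s|\le D$:*

1. *if $|u-1|\le\kappa$ (the gate is open), $s\bmod8$ can be decoded with probability at least $1-\epsilon$;*
2. *if $|u|\le\kappa$ (the gate is closed), the output is $\epsilon$-simulable from $u$;*
3. *for all real $u$, the output is $\epsilon$-simulable from $(u,s\bmod8)$.*

*Proof.* It suffices to obtain errors $O(\epsilon)$. Put $\lambda(\nu)=e^{-\pi^2\nu^2/32}$ and $\lambda_i=\lambda(\tau/a_i)$, where $\tau>0$ is chosen so that $\lambda_0/\lambda_1=\epsilon^2$. Then $\tau$ has order $\sqrt{\log(1/\epsilon)}$, and $1/\lambda_1$ is a fixed power of $1/\epsilon$. Let $J=\lceil1/(\epsilon\lambda_1^2)\rceil$.

For $j\le J$, put $w_j=s+8R_j$, using independent pads with $M\ge J(D+\tau/a_0+8)/\epsilon$. Choose $\eta>0$ with
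$$\eta(D+8M)<\tfrac14,\qquad J\eta(D+8M)^2/\tau\le\epsilon,$$
and let $c=1/(\eta\tau)$. The block has a probe of gain $c$ on each $u+\eta w_j$, and a reference probe of gain $Jc/\epsilon$ on $u$. Each probe has accuracy $\epsilon/J$. All of these parameters, and $1/\eta$, can be taken polynomial in $D/\epsilon$.

The output is a randomized function of $(u,w_1,\dots,w_J)$, so (A1) proves claim 3.

For the other two claims, all probe inputs lie in $[-1,2]$. Shifting a unit Gaussian by $y$ changes its law by at most $|y|$. By Lemma 1 and Taylor's theorem, at total cost $O(\epsilon)$ we may therefore replace the $J$ probes by the observations
$$O_j=c\psi(u)+\frac{\psi'(u)}\tau\,w_j+Z_j.$$

*Closed gate.* Put $\nu=\tau/a_0$. Given $u$, we can obtain $O_j$ from $w_j+\nu Z_j$ by an affine map and additional Gaussian noise. By (A1), these $J$ variables are $O(\epsilon)$-simulable from the variables $(s+\nu Z_j)\bmod8$.

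The $k$th Fourier coefficient of this wrapped Gaussian has modulus $\lambda_0^{k^2}$. Its $\chi^2$-divergence from the uniform law is thus $2\sum_{k\ge1}\lambda_0^{2k^2}\le4\lambda_0^2$. By Pinsker's inequality, the $J$ copies are jointly within $\lambda_0\sqrt{2J}\le2\epsilon^{3/2}$ of uniform. The reference probe depends only on $u$. This proves claim 2.

*Open gate.* Suppose first that the decoder knows $u$. It computes $\hat w_j=\tau(O_j-c\psi(u))/\psi'(u)$, which is $w_j$ plus Gaussian noise of standard deviation $\nu\le\tau/a_1$. The variables $e^{2\pi i\hat w_j/8}$ are independent, have modulus one, and have mean $\lambda(\nu)e^{2\pi is/8}$, where $\lambda(\nu)\ge\lambda_1$.

By Chebyshev's inequality, their average is within $\lambda_1/3$ of this mean except with probability $9/(J\lambda_1^2)\le9\epsilon$. Since $\arcsin(1/3)<\pi/8$, its argument then determines $s\bmod8$.

The actual decoder uses the estimate $\hat u$ from the reference probe, which is independent of the $O_j$. The laws of $(O_j)_j$ at $u$ and at $\hat u$ differ by $O(Jc|u-\hat u|)$. By (A2), this has expectation $O(\epsilon)$, which proves claim 1. ∎

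For ReLU without $Z$, take $\kappa=1/4$ and the two neurons $\sigma(u-\frac12)$ and $\sigma(u-\frac12+\eta w_1)$, with $M\ge(D+8)/\epsilon$ and $\eta(D+8M)<1/4$. Both vanish when the gate is closed, and their difference is $\eta w_1$ when it is open. Claim 3 again follows from (A1).

### A.3 Selecting one of several values

Put $e(U)=\lfloor U\rfloor\bmod2$, applied coordinatewise to vectors. Fix $\gamma\in(0,1/4]$. Call a number *regular* if its distance from the integers is at least $\gamma$.

**Lemma 3 (switch).** *Let $m\le4$ and $M\ge2$. There is a block of size $\mathrm{poly}(MD/(\gamma\epsilon))$ whose inputs are controls $U\in[0,M]^m$ and integers $|s_e|\le D$, for $e\in\{0,1\}^m$, with the following property. If all $U_k$ are regular, then $s_{e(U)}\bmod8$ can be decoded with probability at least $1-\epsilon$, and the output is $\epsilon$-simulable from $(U,\ s_{e(U)}\bmod8)$.*

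*Proof.* Choose a set $\Gamma$ of $O(M/\gamma)$ regular points of $[0,M]$, such that every regular point of $[0,M]$ is within $\kappa\gamma$ of $\Gamma$. Note that regular points with different integer parts are at least $2\gamma$ apart.

For each $\alpha\in\Gamma^m$, independently split $s_{e(\alpha)}$ into shares indexed by the pairs $(k,\alpha')$ with $k\le m$, $\alpha'\in\Gamma$ and $e(\alpha')\ne e(\alpha_k)$. Feed share $(k,\alpha')$ to a gate with control
$$u=\frac{U_k-\alpha'}{\alpha_k-\alpha'}.$$
This gate is open if $|U_k-\alpha_k|\le2\kappa\gamma$, and closed if $|U_k-\alpha'|\le2\kappa\gamma$.

Also place a probe on each $1+\kappa U_k/M$. By (A2), a polynomial gain suffices to estimate $U_k$ within $\kappa\gamma/2$ with high probability. For ReLU without $Z$, use the neuron $\sigma(U_k)$ instead. There are polynomially many gates and probes, and we choose their errors to sum to at most $\epsilon$.

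To decode, let $\alpha_k$ be the point of $\Gamma$ nearest to the estimate of $U_k$. Then $|\alpha_k-U_k|\le2\kappa\gamma$. Hence $e(\alpha)=e(U)$, and all gates belonging to $\alpha$ are open. Decode their shares and add them.

To simulate, replace each closed gate by the simulator in claim 2 of Lemma 2, and every other gate by the simulator in claim 3. The group belonging to $\alpha$ now depends only on $U$ and $s_{e(\alpha)}\bmod8$. Suppose that $e(\alpha_k)\ne e(U_k)$ for some $k$. A point $\alpha'\in\Gamma$ within $\kappa\gamma$ of $U_k$ then indexes a closed gate in this group. One share is ignored, so the law of the group does not depend on $s_{e(\alpha)}$. Only $U$ and $s_{e(U)}\bmod8$ remain. ∎

### A.4 Assembling the layer

We use the following theorem of Ishai & Kushilevitz (2002); see also Applebaum et al. (2006).

> If a Boolean function $g_0(z)$ has a branching program with $L$ nodes, there is a vector $P(z,\omega')$ of $O(L^2)$ polynomials over $\mathbb F_2$, of degree at most three in $z$ and $O(L^2)$ further bits $\omega'$, with two properties. The value of $P$ always determines $g_0(z)$. For uniform $\omega'$, the law of $P$ depends only on $g_0(z)$.

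Apply this to each output bit of $g$, with fresh coins, and discard constant polynomials. We obtain polynomials $P=(P_t)_t$ in the bits $(A,\omega,\omega')$, with $\mathrm{poly}(L)$ monomials in total. The vector $P$ determines $G$, and its law given $(\phi,A,\omega)$ depends only on $G$.

**Reading the input.** Take uniform noise inputs $\theta_j$, and define $A_j$ and $\phi_j$ to be the integer and fractional parts of $x_{i(j)}+\theta_j$. The $\phi_j$ are independent uniforms, and $A_j=\mathbf 1[\phi_j<x_{i(j)}]$ almost surely, as required. Take pads $R_j$ with lowest digits $\rho_j$, and put
$$U_j=x_{i(j)}+\theta_j+R_j=\phi_j+A_j+R_j.$$
Then $A_j=e(U_j)\oplus\rho_j$. The layer uses $x$ and $\theta$ only through the $U_j$, which proves property 3.

**Reducing to parities.** For any three bits, not necessarily distinct variables,
$$4z_1z_2z_3=\sum_{\emptyset\ne I\subseteq\{1,2,3\}}(-1)^{|I|+1}\bigoplus_{i\in I}z_i.$$
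Applying this identity to every non-constant monomial gives
$$4P_t\equiv4P_t(0)+\sum_l\pm\pi_l\pmod8,$$
where each $\pi_l$ is a parity of at most three of the bits $(A,\omega,\omega')$. We use disjoint sets of indices $l$ for different $t$. Split $4P_t(0)$ into shares $m_l$, and put $y_l=\pm\pi_l+m_l$.

**Revealing each $y_l$.** This step adapts a standard conversion between Boolean and arithmetic shares (see Rotaru & Wood, 2019). Since $A_j=e(U_j)\oplus\rho_j$, the bit $\pi_l$ is the parity of at most three control bits $e(U_j)$ and at most three coins. Let $k_l$ be the integer sum of those coins. Take a new pad $R'_l$ with lowest digit $\rho'_l$, and put
$$U'_l=k_l+\tfrac12+R'_l.$$
Then $k_l\bmod2=e(U'_l)\oplus\rho'_l$. Consequently $\pi_l$ equals $\rho'_l$ or $1-\rho'_l$, according to the parity of at most four control bits.

Use a switch with these controls. Set $s_e=\pm\rho'_l+m_l$ when $e$ has even parity, and $s_e=\pm(1-\rho'_l)+m_l$ otherwise. All of its inputs are affine in $x$ and the noise inputs, and its selected value is $y_l$. The layer $T$ consists of all these switches.

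The controls lie in $[0,M+3]$, where $M$ is the range of the pads. They are all regular except with probability at most $2\gamma L$.

**Decoding.** Recover each $y_l\bmod8$. The sums of these values give each $4P_t\bmod8$, and hence $P$ and $G$. The failure probability is at most $2\gamma L$ plus the sum of the switch errors.

**Simulation.** We make the following replacements in order, keeping $(\phi,A,G)$ throughout.

1. By Lemma 3, generate $T$ from $(U,U',y\bmod8)$. This costs $2\gamma L$ plus the sum of the switch errors.
2. Given all shared variables other than the $m_l$, the residues $y_l\bmod8$ are uniform subject to the sums $4P_t$. Generate them from $P$, at no cost.
3. The pad $R'_l$ now appears only in $U'_l$. Replace $U'_l$ by $\frac12+R'_l$, at cost at most $3/M$ for each $l$.
4. The pad $R_j$ now appears only in $U_j$. Replace $U_j$ by $\phi_j+R_j$, at cost at most $1/M$ for each $j$.
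5. The coins $\omega'$ now appear only in $P$. Generate $P$ from $G$, at no cost.

The result is generated from $(\phi,G)$ and fresh randomness. Taking $1/\gamma$, $M$ and the inverse switch errors to be sufficiently large polynomials in $L/\epsilon$ proves properties 1 and 2. The size of the layer is then polynomial in $L/\epsilon$. ∎

## Appendix B: Proof of Theorem 3(b)

Put $\Lambda=L/\epsilon$ and $\zeta=\Lambda^{-p}$, where $p$ is a large absolute constant. Perturbing the value of every unit by at most $y$ changes the output of $a$ by at most $\Lambda^{O(d)}y$. Except with probability $\zeta$, all units and all coordinates of $S$ are bounded by $\Lambda^{O(d+p)}$. Every rounded number below therefore needs $O((d+p)\log\Lambda)$ bits. Since $d\le L$, a vector of $L$ such numbers has $k=O(p\Lambda^3)$ bits. We fix $p$ so large that all terms $\delta(O(\zeta),k)$ below are at most $\epsilon/10$, and absorb $p$ into the constants.

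**Rounding the output.** Let $S^\circ$ be $S$ rounded to a grid of mesh $\zeta/L$ and clipped at the bound above. Averaging a unit Gaussian density over intervals of length $y$ changes it by at most $y$ in $L^1$. Hence drawing a uniform point from the cell of $S^\circ$ reproduces $S$ within $O(\zeta)$, for every $x$. The two channels are $O(\zeta)$-equivalent.

Let $X^\circ$ be $X$ rounded finely enough that $a$ changes by at most $\zeta$ in Euclidean norm. Convexity of KL divergence gives $I(X;S|X^\circ)\le\zeta^2/2$. Using (2),
$$I(Y;S|S^\circ)\le I(X;S|S^\circ)\le I(X^\circ;S|S^\circ)+I(X;S|X^\circ)\le\delta(O(\zeta),k)+\zeta^2/2.$$
Thus $S^\circ$ matches $S$ within $\epsilon/5$.

**Sampling the rounded output.** Estimate each coordinate of $x$ by averaging $\Lambda^{O(d)}$ threshold bits. Approximate each noise input by applying its quantile function to $O(d\log\Lambda)$ coins. Evaluate the network with $O(d\log\Lambda)$ bits of precision. With suitable constants, the result $\hat a$ is within $\zeta$ of $a(x,\xi)$, except with probability $O(\zeta)$. Draw each coordinate of the rounded $\hat a+Z$, to accuracy $\zeta/L$, using $O(d\log\Lambda)$ further coins. This sampler has error $O(\zeta)$ for $S^\circ$.

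**Size of the sampler.** Compute each output bit by depth-first evaluation of the network, rereading the same threshold bits and coins whenever a unit is needed again. At each of $O(d)$ levels, we store one index and one partial sum. This takes $O(d^2\log\Lambda)$ bits of memory. The order of evaluation is fixed, so the memory states form a branching program with $\Lambda^{O(d^2)}$ nodes. The activations and quantile functions are tabulated in its transitions.

Apply Theorem 1 with accuracy $\Lambda^{-C'd^2}$ for a large constant $C'$, and then Corollary 1. The resulting layer has size at most $\Lambda^{Cd^2}$, is $\epsilon$-equivalent to $S$, and $\epsilon$-matches it. ∎
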